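# RadauInit: How much rank does a layer need to pass for Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank pretraining starts from factors whose product is meant to imitate a full-rank Gaussian layer. We ask how small the rank can be if the imitation must be statistically undetectable from forward and backward passes, and we determine the threshold. Consider an $n\times m$ layer of bounded aspect ratio, probed in $q$ adaptive rounds with batches of size $n^\beta$, where $0\le\beta<1$. The least possible rank is asymptotically

$$nm\,\frac{m^j-n^j}{m^{j+1}-n^{j+1}},\qquad j=\Big\lfloor \frac q2\Big\lfloor\frac{2}{1-\beta}\Big\rfloor\Big\rfloor ,$$

which reads $\frac{j}{j+1}n$ for square layers. An explicit initialization, built from Gauss–Radau quadrature, attains every step of this staircase. The first step is $nm/(n+m)$, the rank at which two factors take as much memory as the dense matrix. The main tool is a total variation comparison theorem for block Krylov Gram matrices that covers every $\beta<1$.

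## 1 Introduction

AccLoRT (Anonymous) pretrains a layer by accumulating low-rank products in a frozen matrix. It seeks initial factors whose product resembles the usual Gaussian initialization, and obtains them from a truncated QR decomposition. It also counts the accumulations needed to reach full rank, and uses that count as the frontier between low-rank and full-rank behaviour.

A network does not observe the rank of a layer directly. It multiplies by $W$ in the forward pass and by $W^\top$ in the backward pass. A singular matrix could therefore behave just like a Gaussian one, while a full-rank sum of adapters could be easy to tell apart. This suggests a question: *what is the smallest rank of a random layer that cannot be distinguished from a Gaussian layer in a given number of passes?*

In this paper we answer the question for every fixed number of passes and every batch exponent $\beta<1$. Table 1 shows the answer for square layers.

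Table 1: Least rank, as a fraction of $n$, that passes for Gaussian with batch size $n^\beta$.

| $\beta\in$ | $[0,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,\frac35)$ | $[\frac35,\frac23)$ | $[\frac23,\frac57)$ |
|---|---|---|---|---|---|
| 1 round | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 |
| 2 rounds | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| 3 rounds | 3/4 | 4/5 | 6/7 | 7/8 | 9/10 |

Our contributions are the following.

- We construct RadauInit, a rank-deficient initialization, and bound its distance from the Gaussian one against all adaptive observers.
- We prove that no random matrix of asymptotically smaller rank has this property. The lower bound assumes neither invariance nor bounded moments, and it includes the critical batch sizes.
- We show that every two-factor initialization saving a fixed fraction of memory is detectable, with non-vanishing advantage, from one forward pass on one input.

## 2 Related works

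**Low-rank initialization** Khodak et al. (2021) initialize factorized layers by truncating the SVD of a dense initialization, and AccLoRT truncates its QR decomposition. Kuśmierczyk et al. (2026) recover the rank of a Bayesian adapter from a kurtosis. Li & Woodruff (2021) show that a normalized product of two Gaussian factors is close in total variation to an $n\times m$ Gaussian matrix when the inner dimension is much larger than $nm$, and that this is sharp for $n\asymp m$. These works study particular distributions. We optimize over all distributions of a given rank.

**Matrix–vector queries** Chewi et al. (2023) reduce adaptive queries on rotationally invariant matrices to block Krylov data. Dereziński et al. (2026) compare the resulting Gram matrices in total variation. Musco et al. (2026) show that matching traces of powers defeats algorithms that make few queries. We follow this route. An exact rank threshold, however, requires the exact number of moments visible to $q$ rounds of polynomially large batches, which to our knowledge was not known.

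**Spectral moments and Wishart transitions** Our tests adapt the cycle estimator of Li et al. (2014) and Kong & Valiant (2017), which estimates the $K$-th spectral moment from order $n^{1-2/K}$ non-adaptive samples. The same exponents mark the phase transitions that Chételat & Wells (2019) found for a single isotropic Wishart matrix. Theorem 3.3 treats several dependent anisotropic Wishart matrices jointly. It combines replacement with Malliavin integration by parts, as Bally & Caramellino (2016) do in fixed dimension.

## 3 Theoretical background

### 3.1 Observers of a layer

Throughout, $n\to\infty$ and $\gamma=m/n$ lies in a fixed interval $[1,\gamma_0]$. The case $m<n$ follows by transposition. The reference layer $G\in\mathbb R^{n\times m}$ has independent $N(0,1/n)$ entries. Constants $c,C>0$ depend only on fixed parameters.

A **$(q,b)$-observer** accesses $W\in\mathbb R^{n\times m}$ in $q$ rounds. In each round it chooses $X\in\mathbb R^{m\times b}$ and $Y\in\mathbb R^{n\times b}$, using its past observations and private randomness, and receives $WX$ and $W^\top Y$. It then outputs a bit. For a random matrix $W$, define

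$$\mathrm{Adv}_{q,b}(W)=\sup_{\text{observers}}\big|\mathbb P(\text{output }1\text{ on }W)-\mathbb P(\text{output }1\text{ on }G)\big|.$$

Equivalently, this is the largest total variation distance between the two transcripts.

### 3.2 How much mass can hide at zero

The spectrum of $GG^\top$ is approximated by the Marchenko–Pastur law $\mu$, with density $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$ between $x_\pm=(\sqrt\gamma\pm1)^2$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,1,2,\dots$, with zero diagonal and off-diagonal entries $\sqrt\gamma,1,\sqrt\gamma,1,\dots$. The standard path count for the moments of $\mu$ gives

$$(J^{2k})_{00}=\int x^k\,d\mu,\qquad (J^{2k+1})_{00}=0 .$$

Set

$$w_j=\frac1{1+\gamma+\dots+\gamma^j},\qquad r_j=n(1-w_j).$$

Thus $r_j$ is the rank displayed in the abstract. The next statement specializes classical facts on Christoffel functions and Radau quadrature (Gautschi, 2004).

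**Proposition 3.1.** *Let $N\ge2$, $j=\lfloor N/2\rfloor$ and $\varepsilon>0$.*

*(i) There is a polynomial $\pi_j$ of degree at most $j$, with bounded coefficients, such that $\pi_j(0)=1$ and $\int\pi_j^2\,d\mu=w_j$.*

*(ii) If $N$ is even, let $\widehat J$ be the block of $J$ with indices $0,\dots,2j$. If $N$ is odd, take the indices $0,\dots,2j+2$ and change the last off-diagonal pair to $(\gamma^{j+1}/\varepsilon)^{1/2}$. The spectral measure $\nu$ of $\widehat J$ at $e_0$ satisfies $\int x^k\,d\nu=(J^k)_{00}$ for $k\le2N$. Moreover, $\nu(\{0\})=w_j$ for even $N$, and $\nu(\{0\})\ge w_j-\varepsilon$ for odd $N$.*

### 3.3 What an observer can learn

For $a\in\mathbb R^n$, let $W(a)=U[\operatorname{diag}(a)\ \ 0]V^\top$, where $U\in O(n)$ and $V\in O(m)$ are independent Haar matrices. With independent standard Gaussian vectors $z_i\in\mathbb R^p$, put

$$S_{s,p}(a)=\Big(\sum_{i=1}^n a_i^k\,z_iz_i^\top\Big)_{0\le k\le s}.$$

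**Proposition 3.2** (Reduction). *The transcript of a $(q,b)$-observer on $W(a)$ can be simulated exactly from $S_{2q,2qb}(a)$ by a randomized procedure that does not depend on $a$.*

**Theorem 3.3** (Comparison). *Fix integers $s\ge1$, $K\ge2$ and reals $R,h>0$. Let $a,a'\in[-R,R]^n$ and $1\le\omega\le\sqrt n$ satisfy*

$$\Big(\frac1n\sum_i a_i^{k+l}\Big)_{0\le k,l\le s}\succeq hI,\qquad \Big|\sum_i a_i^k-\sum_i (a_i')^k\Big|\le\omega\quad(1\le k\le sK). \tag{1}$$

*Then, for every $p\ge1$ and with $\theta=\sqrt{p/n}$,*

$$d_{\rm TV}\big(S_{s,p}(a),S_{s,p}(a')\big)\le C\omega^K\big(\theta+n\theta^{K+1}\big).$$

These three results are proved in Appendices A, B and C.

## 4 RadauInit method

### 4.1 Method

The construction matches every moment that the observer can see and places as much spectral mass as possible at zero.

---

**Algorithm 1** RadauInit

**Input:** dimensions $n\le m$, rounds $q$, order $K\ge2$, slack $\varepsilon>0$.

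1. Compute $\nu$ from Proposition 3.1(ii) with $N=qK$.
2. List each nonzero atom $x$ of $\nu$ exactly $\lfloor n\nu(\{x\})\rfloor$ times. Call the list $a_1,\dots,a_r$.
3. Draw independent uniform orthonormal frames $U_r\in\mathbb R^{n\times r}$ and $V_r\in\mathbb R^{m\times r}$.

**Output:** $W=AB$, with $A=U_r$ and $B=\operatorname{diag}(a_1,\dots,a_r)V_r^\top$.

---

**Examples** For $qK=2$, the output is $\sqrt{1+\gamma}\,U_rV_r^\top$, with $r=nm/(n+m)$ up to rounding. For a square layer and $qK=4$, the singular values are $\sqrt3,1,0$ in proportions $\frac16,\frac12,\frac13$. The first four moments of their squares are $1,2,5,14$, as for $\mu$.

### 4.2 The exact rank for Gaussian equivalence

**Theorem 4.1.** *Fix $q\ge1$, $K\ge2$ and $\varepsilon>0$, and let $j=\lfloor qK/2\rfloor$.*

*(a) The output of Algorithm 1 has rank at most $r_j$ if $qK$ is even, and at most $r_j+\varepsilon n$ otherwise. For every $b\ge1$,*

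$$\mathrm{Adv}_{q,b}(W)\le C\Big(\sqrt{b/n}+n\,(b/n)^{(K+1)/2}\Big).$$

*(b) Let $W$ be any random matrix whose rank is almost surely at most $r_j-\varepsilon n$. If $\liminf b/n^{1-2/K}>0$, then $\liminf\mathrm{Adv}_{q,b}(W)>0$. If $b/n^{1-2/K}\to\infty$, then $\mathrm{Adv}_{q,b}(W)\to1$.*

The proof is in Appendix D.

**Corollary 4.2.** *Let $b=\lceil n^\beta\rceil$ with $0\le\beta<1$, and set $K=\lfloor2/(1-\beta)\rfloor$. The least rank at which $\mathrm{Adv}_{q,b}$ can tend to zero is $r_{\lfloor qK/2\rfloor}+o(n)$. If $b\ge n^{1-o(1)}$, it is $n-o(n)$.*

*Proof.* We have $1-2/K\le\beta<1-2/(K+1)$, so (b) applies and the bound in (a) tends to zero. Let $\varepsilon\to0$ slowly. For the last claim, apply (b) with arbitrarily large $K$. □

## 5 Consequences for accumulated layers

**Number of parameters** Two factors of inner dimension $r$ hold $(n+m)r$ numbers, and $(n+m)r_1=nm$. Suppose they hold at most $(1-\varepsilon)nm$ numbers. The last test of Appendix D then detects their product, with non-vanishing advantage, from a single evaluation $Wx$. At the break-even rank, RadauInit already passes one round of $o(n^{1/3})$ inputs. With $o(n)$ additional rank, it passes one round of $o(n^{1/2})$ inputs.

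**Number of accumulations** The sums of $d$ adapters of rank at most $r$ are exactly the matrices of rank at most $dr$. For $r=o(n)$, an accumulated matrix can therefore first pass for Gaussian at $d\sim r_j/r$, before the full-rank frontier $d\sim n/r$.

**Existing constructions vs RadauInit** Truncated QR without pivoting gives $W=Q_rQ_r^\top G$, where $Q_r$ is an orthonormal basis of the first $r$ columns of $G$. Suppose $r\le(1-\varepsilon)n$. Then $n\|We_1\|^2\sim\chi^2_n$ and $n\|We_m\|^2\sim\chi^2_r$. The ratio of these two quantities detects any rescaling of $W$ with advantage tending to one.

Next consider a rescaled sum of $d$ adapters with independent standard Gaussian factors, where $dr/n\to\kappa\in(0,\infty)$. Here $\|We_1\|^2$ is a multiple of a product of independent $\chi^2_n$ and $\chi^2_{dr}$ variables. After centering, $\sqrt{n/2}\,\log\|We_1\|^2$ tends to $N(0,1+1/\kappa)$, whereas the limit for $G$ is $N(0,1)$. This sum is detectable even when it has full rank.

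**Training** Suppose each layer is used once per forward pass, on at most $b$ vectors. Under SGD, Adam or AdamW, its weight is a known multiple of its initial value plus a function of past gradients. During $T$ steps, the rest of the training procedure is thus a $(2T,b)$-observer of that initial value. Replace $L$ independent Gaussian layers by RadauInit layers, one at a time. The joint law of all activations, losses and gradients changes by at most $L$ times the bound of Theorem 4.1(a) with $q=2T$. The same argument covers a frozen initial matrix with fresh adapters. It does not cover training the two initial factors themselves.

## 6 Conclusion

The rank needed to imitate a Gaussian layer is an explicit staircase in the number of passes and the batch exponent. Full rank is neither necessary nor sufficient. Undetectable imitation begins exactly where two-factor storage stops saving memory, and batches comparable to the width force nearly full rank. These results are asymptotic, with a fixed number of rounds. A detectable initialization may still train well, and we make no empirical claim about final loss.

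## A Proof of Proposition 3.1

(i) The restriction of $J^2$ to even indices is the Jacobi matrix of $\mu$. The orthonormal polynomials of $\mu$ therefore satisfy

$$P_0=1,\qquad \sqrt\gamma\,P_1=x-\gamma,\qquad \sqrt\gamma\,P_{i+1}=(x-\gamma-1)P_i-\sqrt\gamma\,P_{i-1}.$$

By induction, $P_i(0)=(-\sqrt\gamma)^i$. Take $\pi_j=w_j\sum_{i\le j}P_i(0)P_i$.

(ii) A closed walk from $0$ of length at most $2N$ stays in $\{0,\dots,N\}$, where $\widehat J$ and $J$ agree. This gives the moment identities.

For even $N$, the kernel of $\widehat J$ is spanned by $(1,0,-\sqrt\gamma,0,\dots,(-\sqrt\gamma)^j)$, whose squared norm is $1/w_j$. For odd $N$, the kernel vector has the two further entries $0$ and $\pm\sqrt\varepsilon$. Hence $\nu(\{0\})$ equals $w_j$ in the first case and $(1/w_j+\varepsilon)^{-1}\ge w_j-\varepsilon$ in the second. □

## B Proof of Proposition 3.2

This is a round-by-round version of the block Krylov reduction. We prove it by sampling the Haar matrices lazily, as in Lu (2021).

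Write $\Sigma=[\operatorname{diag}(a)\ \ 0]$. Let $X_0\in\mathbb R^{m\times qb}$ and $Y_0\in\mathbb R^{n\times qb}$ be independent standard Gaussian matrices. For $i\le n$, let $z_i$ be the concatenation of their $i$-th rows. The simulator draws the last $m-n$ rows of $X_0$ itself.

A *word of length $k$* is an alternating product of $k$ factors $\Sigma,\Sigma^\top$ applied to a column of $X_0$ or $Y_0$. From $S_{2q,2qb}(a)$ and its own rows, the simulator knows the inner product of any two words of length at most $q$ on the same side of $\Sigma$.

Suppose $V$ has been revealed on a subspace $\mathcal I$, with image $\mathcal E$. By Haar invariance, its conditional law on $\mathcal I^\perp$ is that of a uniform isometry onto $\mathcal E^\perp$. Further products can therefore be generated as follows.

- To compute $V^\top x$, use the known map on the component of $x$ in $\mathcal E$. Send the normalized remainder, if nonzero, to the normalized projection onto $\mathcal I^\perp$ of an unused column of $X_0$.
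- To compute $Vv$, use the known map on the component of $v$ in $\mathcal I$. Send the normalized remainder, if nonzero, to a fresh uniform unit vector in $\mathcal E^\perp$.

Both steps enlarge $\mathcal I$ and $\mathcal E$. An unused column is independent of all earlier computations, so the steps have the correct conditional laws. Treat $U$ in the same way, using $Y_0$.

In each round, first apply $V^\top$ and $U^\top$ to all queries, then apply $\Sigma$ and $\Sigma^\top$, and finally apply $U$ and $V$. Store the observer's vectors explicitly. Store the internal vectors as formal linear combinations of words.

By induction, all stored words have length at most $t$ after round $t$. Every internal projection and normalization thus uses only known inner products. At most $qb$ fresh columns are needed on each side. □

## C Proof of Theorem 3.3

**Notation** Let $Z\in\mathbb R^{n\times p}$ have rows $z_i^\top$ and let $\Gamma=\operatorname{diag}(a)$. Then $S=S(a)=(Z^\top\Gamma^kZ)_{k\le s}$ lies in $\mathcal H=\operatorname{Sym}(p)^{s+1}$, which carries the Frobenius inner product.

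A homogeneous polynomial of degree $k$ on $\mathcal H$ can be written as $P(\Theta)=\langle\tau,\Theta^{\otimes k}\rangle$. Let $|P|$ be the least Hilbert–Schmidt norm of such a tensor $\tau$, and set $P(\partial)F=\langle\tau,\nabla^kF\rangle$. Note that $|P_1P_2|\le|P_1||P_2|$.

The first two lemmas assume $a\in[-R,R]^n$, the first condition in (1), $p\le c_0n$ for a small constant $c_0$, and $n$ large. Put

$$\Psi=[Z\ \ \Gamma Z\ \cdots\ \Gamma^sZ].$$

We use the standard bound $\mathbb P(\|Z\|>\sqrt n+\sqrt p+u)\le e^{-u^2/2}$.

**Lemma C.1.** *Every fixed moment of $\|\Psi\|/\sqrt n$ and of $\sqrt n/\sigma_{\min}(\Psi)$ is bounded.*

*Proof.* The first claim follows from $\|\Psi\|\le C\|Z\|$.

For a unit vector $v=(v_0,\dots,v_s)$, the coordinates of $\Psi v$ are independent Gaussians with variances $\|\sum_ka_i^kv_k\|^2\le C$. These variances sum to at least $hn$, so at least $cn$ of them exceed $h/2$. Bounding the density of those coordinates gives $\mathbb P(\|\Psi v\|\le2u\sqrt n)\le(Cu)^{cn}$ for small $u$. A $u^2$-net of the unit sphere then yields

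$$\mathbb P\big(\sigma_{\min}(\Psi)\le u\sqrt n\big)\le\mathbb P\big(\|\Psi\|>\sqrt n/u\big)+(3/u^2)^{(s+1)p}(Cu)^{cn}.$$

If $(s+1)p\le cn/8$, the right side is at most $2u^{c'n}$ for all $u$ below a positive constant. Integrating this tail bound finishes the proof. □

**Lemma C.2.** *If $F\in C_c^\infty(\mathcal H)$, $|F|\le1$, and $P$ is homogeneous of fixed degree $k$, then*

$$|\mathbb E\,P(\partial)F(S)|\le Cn^{-k/2}|P|.$$

*Proof.* Let $Q=\frac12\Psi(\Psi^\top\Psi)^{-1}$. Regard $\Delta\in\mathcal H$ as a stack of its $s+1$ blocks. Then $Z^\top\Gamma^lQ\Delta=\Delta_l/2$, so the derivative of $Z\mapsto S$ in the direction $Q\Delta$ is $\Delta$.

Let $D$ denote differentiation in $Z$, and let $\delta$ be its adjoint for the Gaussian measure. For a function $u(Z)$ with values in $\mathcal H^{\otimes l}$, let $Q$ act on the first factor. The chain rule gives

$$\mathbb E\langle u,\nabla^lF(S)\rangle=\mathbb E\langle\delta(Qu),\nabla^{l-1}F(S)\rangle. \tag{2}$$

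For $t\ge2$, define $\|u\|_{i,t}=\sum_{l\le i}(\mathbb E\|D^lu\|_{\rm HS}^t)^{1/t}$. Meyer's inequality for Hilbert-valued functions states that $\|\delta u\|_{i,t}\le C_{i,t}\|u\|_{i+1,t}$, with constants independent of all dimensions (Nualart, 2006, Proposition 1.5.7).

To bound multiplication by $Q$, take independent copies $Z_1,Z_2,\dots$ of $Z$, and write $\mathbb E'$ for expectation over them. Then

$$\|D^iu\|_{\rm HS}^2=\mathbb E'\|D^iu[Z_1,\dots,Z_i]\|^2 .$$

The matrix $D^iQ[Z_1,\dots,Z_i]$ is a sum of boundedly many products. Their factors are $\Psi$, $(\Psi^\top\Psi)^{-1}$, the matrices $\Psi(Z_l)$, and transposes of these. Each product is homogeneous of total degree $-1$ in $(Z,Z_1,\dots,Z_i)$. By Lemma C.1 and Hölder's inequality, every fixed moment of $\sqrt n\,\|D^iQ[Z_1,\dots,Z_i]\|_{\rm op}$ is bounded.

Leibniz's rule and the independence of the copies give

$$\|D^i(Qu)\|_{\rm HS}\le\sum_{l=0}^i\binom il\big(\mathbb E'\|D^lQ[Z_1,\dots,Z_l]\|_{\rm op}^2\big)^{1/2}\,\|D^{i-l}u\|_{\rm HS}.$$

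Hence $\|Qu\|_{i,t}\le Cn^{-1/2}\|u\|_{i,2t}$. The same bounds hold uniformly with $\Psi^\top\Psi+\eta I$ in place of $\Psi^\top\Psi$. Letting $\eta\downarrow0$ shows that $Q$ belongs to the Sobolev spaces used here.

Consequently,

$$\|\delta(Qu)\|_{i,t}\le Cn^{-1/2}\|u\|_{i+1,2t}.$$

Start from a constant tensor $\tau$ of norm $|P|$ and apply (2) $k$ times. This gives $\mathbb E\,P(\partial)F(S)=\mathbb E[u_kF(S)]$ with $\|u_k\|_{L^2}\le Cn^{-k/2}|P|$. □

We now prove the theorem. We may assume that $n$ is large and $n\theta^{K+1}\le1$, since the claim is otherwise trivial. In particular, $p=o(n)$. Fix $F\in C_c^\infty(\mathcal H)$ with $|F|\le1$.

**A path with nearly constant moments** The Steinitz lemma states that vectors of norm at most one in a $d$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $d$ (Grinberg & Sevast'yanov, 1980). Apply it to the bounded vectors $((a_i')^k-a_i^k)_{1\le k\le sK}$ after subtracting their mean, and relabel the indices accordingly.

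Define $a(t)$ for $0\le t\le n$ by moving coordinate $i$ linearly from $a_i$ to $a_i'$ during $[i-1,i]$. Then

$$\Big|\sum_ia_i(t)^k-\sum_ia_i^k\Big|\le C\omega\qquad(k\le sK). \tag{3}$$

Since $2s\le sK$ and $\omega\le\sqrt n$, the first condition in (1) holds along the path with $h/2$, even after one coordinate is deleted. So Lemma C.2 applies throughout.

**Moving one coordinate** For $\Theta\in\mathcal H$, write $\Theta(x)=\sum_lx^l\Theta_l$ and

$$T_k(x)=\frac{2^{k-1}}k\operatorname{tr}\Theta(x)^k .$$

This is a polynomial of degree at most $sk$ in $x$. Its coefficients are homogeneous of degree $k$ in $\Theta$. They have norm at most $Cp^{k/2}$, because $\operatorname{tr}(\Theta_{l_1}\cdots\Theta_{l_k})$ is represented on general matrices by a tensor with $p^k$ entries equal to one.

From now on, substitute $\Theta=\partial$ and evaluate all functions at $S$. Let $x$ be the moving coordinate and $z$ its Gaussian row. For $H\in C_c^\infty(\mathcal H)$,

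$$\frac d{dx}\mathbb EH=\mathbb E\big[z^\top\Theta'(x)z\,H\big].$$

For any matrix $M$ of polynomials in $\Theta$, Gaussian integration by parts in $z$ gives

$$\mathbb E[z^\top Mz\,H]=\mathbb E[(\operatorname{tr}M)H]+2\,\mathbb E[z^\top M\Theta(x)z\,H].$$

Iterating up to order $\ell=3(K+1)$, we obtain

$$\frac d{dx}\mathbb EH=\sum_{k=1}^{\ell-1}\mathbb E[T_k'(x)H]+2^{\ell-1}\,\mathbb E\big[z^\top\Theta'(x)\Theta(x)^{\ell-1}z\,H\big]. \tag{4}$$

**Cancelling the low orders** Define

$$B_t=\sum_{k=1}^K\sum_{i=1}^n\big(T_k(a_i)-T_k(a_i(t))\big),\qquad E_t=\sum_{l=0}^K\frac{B_t^l}{l!},\qquad \Phi(t)=\mathbb E\,(E_tF)(S(a(t))).$$

The polynomial $B_t$ has no constant term. By (3), its part of degree $k$ has norm at most $C\omega p^{k/2}$. Since $B_0=0$, Lemma C.2 gives

$$\Phi(0)=\mathbb EF(S(a)),\qquad |\Phi(n)-\mathbb EF(S(a'))|\le C\omega^K\theta. \tag{5}$$

Differentiate $\Phi$ at a non-integer $t$, using (4) with $H=E_tF$. After multiplication by $\dot x$, the operators with $k\le K$ sum to $-\dot B_t$. Constant-coefficient operators commute, so $\dot E_t-\dot B_tE_t=-\dot B_tB_t^K/K!$. Therefore

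$$\Phi'(t)=\mathbb E\Big[\Big(-\frac{\dot B_tB_t^K}{K!}+\dot x\sum_{K<k<\ell}T_k'(x)E_t\Big)F\Big]+2^{\ell-1}\dot x\,\mathbb E\big[z^\top\Theta'(x)\Theta(x)^{\ell-1}z\,E_tF\big].$$

In the first expectation, every homogeneous part has degree $k\ge K+1$ and norm at most $C\omega^Kp^{k/2}$. Lemma C.2 bounds this expectation by $C\omega^K\theta^{K+1}$.

For the second, condition on $z$ and expand the quadratic form into its $p^2$ entries. Each entry of $\Theta'(x)\Theta(x)^{\ell-1}$ has norm at most $Cp^{\ell/2}$. Apply Lemma C.2 to the other $n-1$ rows and a translate of $F$. Since $\mathbb E|z_uz_v|\le1$ for any two entries of $z$, the total is at most

$$C\omega^Kp^2\theta^{\ell}\le C\omega^K\theta^{K+1},$$

where we used $p\theta^{K+1}\le1$.

Thus $|\Phi(n)-\Phi(0)|\le C\omega^Kn\theta^{K+1}$. Combine this with (5) and take the supremum over $F$. □

## D Proof of Theorem 4.1

We use two standard Gaussian estimates. First, $\|G\|$ has bounded moments and exceeds $\sqrt\gamma+2$ with probability at most $e^{-n/2}$. Second, for fixed $k$ and $t$,

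$$\mathbb E\Big|\operatorname{tr}(GG^\top)^k-n\int x^k\,d\mu\Big|^t\le C. \tag{6}$$

Indeed, the usual moment expansion shows that the expression inside the absolute value has mean $O(1)$ (Bai & Silverstein, 2010, Chapter 3). Its gradient in the standardized entries has norm at most $2k\|G\|^{2k-1}$. The Gaussian $L^t$ Poincaré inequality then gives (6).

Write $N=qK$.

### D.1 Upper bound on the rank

Pad the list in Algorithm 1 with zeros to obtain $a\in\mathbb R^n$. The output has the law of $W(a)$, and its rank is at most $n(1-\nu(\{0\}))$. By Proposition 3.1, this is the claimed rank bound, and

$$\sum_ia_i^k=n(J^k)_{00}+O(1)\qquad(k\le2N).$$

The matrix $((J^{k+l})_{00})_{k,l\le2q}$ is the Gram matrix of the independent vectors $e_0,Je_0,\dots,J^{2q}e_0$. By compactness, it is uniformly positive definite for $\gamma\in[1,\gamma_0]$. As $4q\le2N$, the vector $a$ satisfies the first condition in (1) with $s=2q$ for large $n$.

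Let $a_i'=(-1)^i\sigma_i(G)$, with the singular values in decreasing order. By orthogonal invariance, $G$ has the law of $W(a')$ with $U,V$ independent of $a'$. For odd $k$, the alternating sum $\sum_i(a_i')^k$ has absolute value at most $\|G\|^k$. For even $k$, (6) applies. Hence all fixed moments of

$$\omega=1+\max_{k\le2N}\Big|\sum_ia_i^k-\sum_i(a_i')^k\Big|$$

are bounded. Outside an event of probability $O(1/n)$, we have $\omega\le\sqrt n$ and $\|G\|\le\sqrt\gamma+2$.

Condition on $a'$. Apply Proposition 3.2, and then Theorem 3.3 with $s=2q$ and $p=2qb$, noting that $sK=2N$. Averaging over $a'$ proves (a). □

### D.2 Lower bound on the rank

Let $f(x)=\pi_j(x)^2+\eta(1+x^N)$, where the constant $\eta>0$ is small enough that $\int f\,d\mu\le w_j+\varepsilon/2$. Put $M=WW^\top$ and $\Lambda(W)=n^{-1}\operatorname{tr}f(M)$.

Under the rank assumption, $M$ has at least $(w_j+\varepsilon)n$ zero eigenvalues. Together with (6), this gives

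$$\Lambda(W)\ge w_j+\varepsilon,\qquad \mathbb E\Lambda(G)\le w_j+\varepsilon/2+o(1),\qquad \operatorname{Var}\Lambda(G)\to0. \tag{7}$$

**Lemma D.1.** *If $b\ge K$, a $(q,b)$-observer can compute a statistic $T$ such that, for every fixed $W$,*

$$\mathbb ET=\Lambda(W),\qquad \operatorname{Var}T\le C\Lambda(W)^2\sum_{t=1}^K\big(n^{1-2/K}/b\big)^t .$$

*Proof.* Draw independent standard Gaussian vectors $y_1,\dots,y_b\in\mathbb R^n$, and apply $W^\top,W,W^\top,\dots$ in successive rounds. Inner products of the replies give $y_u^\top M^ky_v$ for all $k\le q$.

For each $0\le l\le N$, choose $k_1,\dots,k_K\in\{0,\dots,q\}$ with sum $l$. Average

$$n^{-1}\operatorname{tr}\big(y_{u_1}y_{u_1}^\top M^{k_1}\cdots y_{u_K}y_{u_K}^\top M^{k_K}\big)$$

over all tuples of distinct indices. This is a computable unbiased estimate of $n^{-1}\operatorname{tr}M^l$. Combine these estimates with the coefficients of $f$ to define $T$.

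Substitute $y_uy_u^\top=I+\xi_u$ and expand. A choice of $t\ge1$ positions for the factors $\xi$ contributes an average of terms

$$n^{-1}\operatorname{tr}(\xi_{u_1}M^{l_1}\cdots\xi_{u_t}M^{l_t}).$$

Here $l_i\le qg_i$, where $g_i\ge1$ are the cyclic gaps between the chosen positions, so that $\sum_ig_i=K$.

Terms with different index sets are uncorrelated, and the covariance operator of $\xi_u$ is at most $2I$. The second moment of the average is therefore at most

$$Cb^{-t}n^{-2}\prod_{i=1}^t\operatorname{tr}M^{2l_i}.$$

Let $M_+$ be $M$ with each eigenvalue $x$ replaced by $\max(x,1)$. Then $\operatorname{tr}M_+^N\le n\Lambda/\eta$. Use Hölder's inequality when $2g_i\le K$, and monotonicity of $\ell^p$ norms otherwise, to get

$$\operatorname{tr}M^{2l_i}\le\operatorname{tr}\big[(M_+^N)^{2g_i/K}\big]\le n^{1-2/K}(n\Lambda/\eta)^{2g_i/K}.$$

The product of these bounds is $n^{t(1-2/K)}(n\Lambda/\eta)^2$, which proves the lemma. □

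**Batches above the critical size** If $b/n^{1-2/K}\to\infty$, then $T/\Lambda\to1$ in probability, uniformly over the matrix. By (7), the test $T>w_j+3\varepsilon/4$ has advantage tending to one.

**Batches at the critical size** Suppose that $b\ge K$ and $b\ge cn^{1-2/K}$. Then $\mathbb E[T^2\mid W]\le C\Lambda^2$, and the Cauchy–Schwarz inequality gives $\mathbb P(T>\Lambda/2\mid W)\ge c'$. Let $T_0$ be the same statistic computed on $G$, so that $\mathbb ET_0^2\le C$.

Assume that the advantage tends to zero along a subsequence. We can then couple $(W,T)$ with $T_0$ so that $\mathbb P(T\ne T_0)\to0$. For fixed $L\ge1$, the event $\mathcal A=\{\Lambda(W)\le L\}$ satisfies

$$\mathbb P(\mathcal A^c)\le\mathbb P(T>L/2)/c'\le C/L^2+o(1).$$

Both $T1_{\mathcal A}$ and $T_0$ are bounded in $L^2$. By (7) and Cauchy–Schwarz,

$$(w_j+\varepsilon)\,\mathbb P(\mathcal A)\le\mathbb E[T1_{\mathcal A}]=\mathbb E[T_01_{\mathcal A}]+o(1)\le w_j+\varepsilon/2+C/L+o(1).$$

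This is a contradiction for large $L$.

**A single input** For large $n$, the only remaining case is $K=2$ and $b=1$, where $j=q$. It suffices to consider subsequences along which $\gamma$ converges.

Draw a standard Gaussian $x\in\mathbb R^m$ and apply $W,W^\top,W,\dots$. After $q$ rounds the observer knows

$$T=\frac{x^\top\pi_q(W^\top W)x-(m-n)-n\int\pi_q\,d\mu}{\sqrt{2n}}.$$

For $q=1$ this uses only $Wx$. On $G$, estimate (6) and Lyapunov's central limit theorem, applied conditionally on $G$, show that $T$ tends in law to $N(0,v)$, where $v=\lim(\gamma-1+w_q)$.

Under the rank assumption, $\ker W$ has dimension at least $k=\lceil(\gamma-1+w_q+\varepsilon)n\rceil$. Since $\pi_q(0)=1$, the quadratic form is, conditionally on $W$, the sum of a $\chi^2_k$ variable and an independent variable. Hence

$$\mathbb P(|T|\le1)\le\sup_{u\in\mathbb R}\mathbb P\big(|\chi^2_k-u|\le\sqrt{2n}\big)\longrightarrow\mathbb P\big(|N(0,v+\varepsilon)|\le1\big).$$

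The limit is strictly smaller than $\mathbb P(|N(0,v)|\le1)$, so the advantage stays bounded away from zero. This completes the proof of (b). □
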